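# Online Resource Allocation with Bandit Feedback: The Optimal Cost of Inaccurate Advice on Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits with knapsacks in which outcomes are scaled by time-varying demand volumes and the decision maker receives a new prediction of the total demand in every round. Lyu and Cheung (2023) gave a regret upper bound involving the sum of the prediction errors, and a lower bound involving only one weighted error. Their upper bound also becomes vacuous for small budgets. We close both gaps. Our algorithm pays only for the largest weighted error, and more precisely for a weak $L^1$ norm of the errors, with no logarithmic overhead and no knowledge of their size. Its only other regret term is that of stationary bandits with knapsacks, at every budget. We show that the prediction term is optimal up to an absolute constant for every nonincreasing profile of relative errors bounded by $1/4$. We also show that choosing spending rates from the predictions alone cannot achieve it.

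## 1 Introduction

In online resource allocation, a decision maker (DM) spends fixed budgets over $T$ rounds while learning the reward and resource consumption of $K$ actions. The right rate of spending depends on the total demand $Q=\sum_tq_t$. In advertising and revenue management, $Q$ is seldom known, but forecasts of it are available and are revised as demand arrives.

Lyu and Cheung (2023) model this by giving the DM a prediction $\hat Q_t$ at each time $t$, with unknown error $\epsilon_t=|\hat Q_t-Q|$. Let $B$ be the budget of each of $d$ resources, $\bar q$ the largest demand, $\mathrm{OPT}$ the linear programming benchmark, and $\tau$ the stopping time. Put

$$\Lambda=\mathrm{OPT}\sqrt{\bar qK/B}+\sqrt{\bar qK\,\mathrm{OPT}},\qquad L=\ln\frac{4KT(d+1)}{\delta},\qquad Q_t=\sum_{s\le t}q_s .$$

Their main result (Theorem 2 there) is that, with probability $1-\delta$, their algorithm OA-UCB has regret

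$$O\Big(L\Lambda+\Big(\frac1Q+\frac1B\Big)\sum_{t<\tau}q_t\epsilon_t+\Big(\bar q+\frac{\bar q^2T}{B}\Big)\sqrt{(\tau-1)\ln(d+1)}\Big).\tag{1}$$

Their lower bound is of order $\min\{\mathrm{OPT},\Lambda\}+Q_t\epsilon_{t+1}/Q$ for a single time $t$. Its second term is proved on instances where $B$ and $\mathrm{OPT}$ are of order $Q$.

The two bounds differ in form, since one adds up the errors and the other takes a maximum. They also differ in scale. With unit demands and $\mathrm{OPT}=\Theta(B)$, the last term of (1) over a full horizon is of order $T^{3/2}/B$. So (1) says nothing for $B\le T^{3/4}$, even with perfect predictions. What is the true cost of inaccurate advice?

We show that the maximum is the right form. In terms of the relative errors $\xi_t=\epsilon_t/\max\{\hat Q_t,B\}$, we obtain regret

$$O\Big(L\Lambda+\frac{\mathrm{OPT}}Q\,\min\Big\{\max_{t<\tau}Q_t\xi_t,\ \sum_{t<\tau}q_t\xi_t\Big\}\Big).\tag{2}$$

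### 1.1 Main Contributions

**Impossibility Results.** We extend the lower bound of Lyu and Cheung to general budgets, reward scales and error profiles (Theorem 1). We also prove that a logarithmic factor is lost by any rule that fixes its spending rates from the demands and predictions alone (Proposition 1).

**Algorithm and Analysis.** We design OA-Bisect and prove a slightly stronger form of (2) (Theorem 2). Compared with (1), the sum may be replaced by a maximum, the prediction term scales with $\mathrm{OPT}$, and the last term disappears. No assumption is added. The algorithm controls spending through one scalar price whose path has bounded total variation.

**Specific Demand Models.** For linearly increasing and AR(1) demands with fixed parameters, the regret is $O(L\Lambda)$ at every budget.

### 1.2 Literature Review

**Bandits with knapsacks.** Badanidiyuru et al. (2013) introduced the stationary problem and identified the rate $\Lambda$. We use the optimistic linear program of Agrawal and Devanur (2014), and mean-dependent confidence intervals like those of Babaioff et al. (2015). Immorlica et al. (2019) and Liu et al. (2022) study more general non-stationarity. Huang et al. (2026) extend OA-UCB to covering constraints, with a dual regret term of order $(\bar q+\bar q^2T/B)T^{3/4}$. To our knowledge, (1) is the best earlier bound for the present model.

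**Horizon uncertainty and sequential predictions.** Balseiro et al. (2022) handle an unknown horizon by following a sequence of target spending rates, and obtain competitive ratios. Chen et al. (2025) and Feng et al. (2025) solve minimax problems with progressively refined predictions in other operational settings.

**Spending plans.** The closest result in spirit is due to Braverman et al. (2026). For adversarial rewards and full feedback, they obtain regret $O((D+\sqrt T)\sqrt{\log F})$ against $F$ experts whose cumulative spending stays within a given distance $D$ of a plan. They assume a bounded reward-to-cost ratio, and show that the factor $\sqrt{\log F}$ is necessary in their setting. We also measure a plan by its largest cumulative deviation. Stationarity of the per-unit outcomes lets us avoid any logarithmic factor on this deviation, under bandit feedback and without knowing the deviation or the ratio.

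**Searching over prices.** Bisection and related searches appear in learning with a single inventory or budget constraint (Lei et al., 2014; Flajolet and Jaillet, 2017; Chen and Gallego, 2022). We borrow this idea, together with the standard doubling trick. Here bisection serves to make the regret insensitive to fluctuations of the plan.

### 1.3 Notation

We write $\Delta_K$ for the set of distributions over actions, and $x_+=\max\{x,0\}$. Functions of an action are extended linearly to $\Delta_K$. All constants hidden by $O(\cdot)$ are absolute unless stated otherwise.

## 2 Model

We use the model of Lyu and Cheung (2023). The demands $q_1,\dots,q_T\in(0,\bar q]$ are fixed and unknown. Action $a$ has an unknown mean reward $r(a)$ and unknown mean consumptions $c(a,i)$, $i\le d$, per unit of demand. A known null action $a_0$ earns and consumes nothing. The DM knows $K,d,T$ and $B>0$, but not $\bar q$.

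**Dynamics.** At time $t$ the DM receives $\hat Q_t\ge0$, picks $u_t\in\Delta_K$, and plays $A_t\sim u_t$. An outcome $(R_t,C_{t,1},\dots,C_{t,d})\in[0,1]^{d+1}$ is drawn with conditional mean $(r(A_t),c(A_t,1),\dots,c(A_t,d))$. The DM then observes the outcome and $q_t$. Let $\tau$ be the first time at which $\sum_{s\le\tau}q_sC_{s,i}>B$ for some $i$, with $\tau=T+1$ if there is none. Only $a_0$ is played after $\tau$. The predictions may depend on the past in any way.

**Regret.** For $x\ge0$ define

$$f(x)=\max\{r(u):u\in\Delta_K,\ c(u,i)\le x\text{ for all }i\}.$$

This function is nonnegative, concave, nondecreasing, and constant on $[1,\infty)$. Put

$$\rho=\min\{1,B/Q\},\qquad r^*=f(\rho),\qquad \mathrm{OPT}=Qr^*,\qquad \mathrm{Regret}=\mathrm{OPT}-\sum_{t<\tau}q_tR_t .$$

This is the quantity bounded in (1). We assume $r^*>0$, since otherwise there is nothing to prove.

**Prediction error.** With $\xi_t=|\hat Q_t-Q|/\max\{\hat Q_t,B\}$, define the weak $L^1$ norm

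$$W=\sup_{\lambda>0}\ \lambda\sum_{t<\tau}q_t\mathbf 1\{\xi_t\ge\lambda\}.$$

It satisfies

$$W\le\max_{t<\tau}Q_t\xi_t\qquad\text{and}\qquad W\le\sum_{t<\tau}q_t\xi_t.\tag{3}$$

For the first inequality, consider the last $t<\tau$ with $\xi_t\ge\lambda$. The second is Markov's inequality.

## 3 Impossibility Results: Regret Lower Bounds

The first result rescales the two-instance construction in Theorem 1 of Lyu and Cheung (2023).

**Theorem 1.** *Fix demands $(q_t)$ with total $Q$, a budget $B\le3Q/4$, a reward scale $v\in(0,1]$, and numbers $1/4\ge\bar\xi_1\ge\dots\ge\bar\xi_T\ge0$. For every online algorithm there is an instance with $d=1$, $K=3$, budget $B$, demands $q'_t\in[q_t/2,q_t]$, $\mathrm{OPT}\in[3vQ/4,vQ]$ and errors $\xi_t\le\bar\xi_t$, on which*

$$\mathbb E[\mathrm{Regret}]\ge\frac v{12}\max_tQ_t\bar\xi_t .$$

*This holds even if the algorithm knows $r$, $c$ and $(\bar\xi_t)$. On this instance, a fixed action earns exactly $\mathrm{OPT}$.*

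Theorem 1 is proved in Appendix A.1.

One might try to match it by smoothing the predictions, or by re-solving, to get a spending rate $x_t$, and then optimizing at that rate. The next result shows that this loses a logarithmic factor, even if optimizing at a given rate requires no learning.

**Proposition 1.** *Let $h,J\ge1$ be integers, $B=2^Jh$ and $T=2B$. There is a distribution over instances with $d=1$, $K=2$, $q_t\in[1,3]$, $\mathrm{OPT}=Q$ and $\max_tQ_t\xi_t\le4h$ that has the following property. Let each $x_t\ge0$ be computed from the demands and predictions available at time $t$, and from independent randomness. Then*

$$\mathbb E\sum_{t\le B}q_t|x_t-\rho|\ge Jh/32.$$

*If also $\sum_tq_tx_t\le B$ almost surely, then $\mathbb E[\mathrm{OPT}-\sum_tq_tf(x_t)]\ge Jh/32$.*

Proposition 1 is proved in Appendix A.2. For $h\asymp T^{3/4}$ this loss is of order $T^{3/4}\log T$, whereas (2) is $O(T^{3/4}+L\sqrt T)$. The first assertion, with $x_t=B/\max\{\tilde Q_t,B\}$, gives the same lower bound on the sum in (1) for any post-processed predictions $\tilde Q_t$.

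## 4 Algorithm and Analysis

### 4.1 Confidence Bounds

Let $N_t(a)$ be the number of plays of $a$ before time $t$. Let $\hat R_t(a)$ and $\hat C_t(a,i)$ be the corresponding unweighted sample means, taken to be zero if $N_t(a)=0$. With $\mathrm{rad}_t(a)=\sqrt{2L/(N_t(a)+1)}$, set

$$\mathrm{UCB}_t(a)=\Big(\sqrt{\hat R_t(a)}+\mathrm{rad}_t(a)\Big)^2,\qquad \mathrm{LCB}_t(a,i)=\Big(\sqrt{\hat C_t(a,i)}-\mathrm{rad}_t(a)\Big)_+^2,$$

$$f_t(x)=\max\{\mathrm{UCB}_t(u):u\in\Delta_K,\ \mathrm{LCB}_t(u,i)\le x\text{ for all }i\}.$$

The null action is always feasible, so $f_t$ is positive, concave and nondecreasing on $[0,\infty)$. For the analysis only, define

$$n=\min\{\tau,T\},\quad v_t=4\sum_au_t(a)\,\mathrm{rad}_t(a)^2,\quad V=32\bar qKL^2,\quad M=\min\{B,\mathrm{OPT}\},\quad\eta=\sqrt{V/M}.$$

**Lemma 1.** *Suppose $\eta\le1$. On an event $\mathcal E$ of probability at least $1-\delta$, the following hold for all $t\le n$ and $i\le d$, with sums taken over $t\le n$.*

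- *(a) $f_t\ge f$.*
- *(b) $\sqrt{\mathrm{UCB}_t(u_t)}\le\sqrt{r(u_t)}+\sqrt{v_t}$ and $\sqrt{c(u_t,i)}\le\sqrt{\mathrm{LCB}_t(u_t,i)}+\sqrt{v_t}$.*
- *(c) $\sum q_tv_t\le V$.*
- *(d) $\sum q_tR_t\ge(1-\eta)\sum q_tr(u_t)-\eta M$ and $\sum q_tC_{t,i}\le(1+\eta)\sum q_tc(u_t,i)+\eta M$.*

Lemma 1 is proved in Appendix C.

### 4.2 Details on OA-Bisect

Prediction $\hat Q_s$ suggests the spending rate $B/\max\{\hat Q_s,B\}$. Let $\hat\rho_t\in(0,1]$ be a weighted median of these rates over $s<t$, with weights $q_s$. Then $P_t=Q_{t-1}\hat\rho_t$ estimates how much should have been spent before time $t$.

The algorithm charges itself a rate $x_t$ in each round and records the charges in a ledger $X_t$. It keeps $|X_t-P_t|$ within a constant multiple of a tolerance $H$, and at least doubles $H$ when this fails.

**Algorithm 1 (OA-Bisect).** Play $a_0$ at time 1. Set $H=0$ and set the mode to *idle*. For $t=2,3,\dots$, until the horizon ends or a budget is exceeded:

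1. **Check the plan.** Compute
$$D_t=\max\Big\{q_1,\dots,q_{t-1},\ \min_{x\in[0,1]}\max_{2\le s\le t}|P_s-Q_{s-1}x|\Big\}.$$

2. **Restart.** If $D_t>H$, or if the mode is not idle and $|X_t-P_t|>9H$, set $H\leftarrow\max\{2H,D_t\}$ and set the mode to idle.

3. **Activate.** If the mode is idle and $P_t\ge2H$, set $\bar\rho\leftarrow\hat\rho_t$, $X_t\leftarrow P_t$ and $[z_-,z_+]\leftarrow[0,2/\bar\rho]$, and enter mode *test*. If the mode is still idle, play $a_0$ and go to time $t+1$.

4. **Bisect.** Let $G_t=X_t-P_t$. Make the transition below that applies to the current mode, if any. At most one transition is made per round.
   - In mode test, if $G_t\ge5H$: set $z_-\leftarrow(z_-+z_+)/2$ and enter mode *high*.
   - In mode test, if $G_t\le-5H$: set $z_+\leftarrow(z_-+z_+)/2$ and enter mode *low*.
   - In mode high, if $G_t\le0$, or in mode low, if $G_t\ge0$: enter mode test.

   Then set the price $z_t$ to $(z_-+z_+)/2$ in mode test, $z_+$ in mode high, and $z_-$ in mode low.

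5. **Act.** Set the target $y_t=\hat\rho_t-H/Q_{t-1}$ if $G_t\ge0$, and $y_t=\hat\rho_t+H/Q_{t-1}$ otherwise. Set $w_t=\bar\rho^{-1}(\bar\rho\,Q_{t-1}/B)^{1/4}$ and choose
$$x_t\in\operatorname*{argmax}_{0\le x\le\min\{1,2\bar\rho\}}\ \big\{\ln f_t(x)-z_tx-w_t|x-y_t|\big\}.\tag{4}$$
Let $u_t$ attain $f_t(x_t)$, play $A_t\sim u_t$, and set $X_{t+1}=X_t+q_tx_t$.

At time 1 and at idle times we put $x_t=0$. Hence $\mathrm{LCB}_t(u_t,i)\le x_t$ always holds. Step 5 is a single convex program in $(u,x)$.

Each part of (4) has a separate role. The logarithm makes the price independent of the reward scale, so $\mathrm{OPT}$ need not be known. The price steers spending: a test reveals whether the midpoint is too low or too high, and an endpoint of the bracket then repays the resulting imbalance. The last term prevents estimation errors from causing a wrong bisection step.

### 4.3 Performance Guarantees of OA-Bisect

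**Theorem 2.** *For every instance, every sequence of predictions and every $\delta\in(0,1)$, with probability at least $1-\delta$, OA-Bisect satisfies*

$$\mathrm{Regret}=O\Big(L\Lambda+\frac{\mathrm{OPT}}Q\,W\Big).$$

*In particular, it satisfies (2).*

Theorem 2 is proved in Appendix B.

**Comparison with the earlier upper bound.** The learning term is the same as in (1). By (3) and $\mathrm{OPT}\le Q$, the prediction term is at most $B^{-1}\sum_{t<\tau}q_t\epsilon_t$. So OA-Bisect always satisfies (1), without its last term.

The gain can be polynomial. Take unit demands, $\mathrm{OPT}=\Theta(B)$ and $\epsilon_t=T/\sqrt t$. Over a full horizon, each of the last two terms of (1) is $\Omega(T^{3/2}/B)$. Corollary 1 below gives $O(L\sqrt{KB})$.

**Comparison with the lower bounds.** On instances with the parameters of Theorem 1, our prediction term is at most $v\max_tQ_t\bar\xi_t$. It is therefore optimal up to an absolute constant, although OA-Bisect does not know the profile $(\bar\xi_t)$. Regret $\Omega(\min\{\mathrm{OPT},\Lambda\})$ is unavoidable in the worst case even with exact predictions (Badanidiyuru et al., 2013; Lyu and Cheung, 2023, Theorem 1). The remaining gap is the factor $L$ on the learning term.

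### 4.4 Proof Sketch of Theorem 2

The predictions enter only through the largest error of the plan,

$$D=\max_{2\le t\le n}|P_t-Q_{t-1}\rho|.$$

**Lemma 2.** *$D\le2\rho W$.*

Next, the loss is proportional to the final tolerance. Between restarts, the main part of the loss is a sum of prices times increments of the spending deviation. Summation by parts bounds it by the largest deviation times the total variation of the price, plus boundary terms. This is where a maximum replaces a sum.

**Lemma 3.** *Assume $\mathcal E$. Let $h\le B$ be an upper bound on $D$, on $\bar q$, and on every tolerance used up to time $n$. Then*

$$\sum_{t\le n}q_tx_t\le\rho Q_n+30h,\qquad\sum_{t\le n}q_t\mathrm{UCB}_t(u_t)\ge r^*Q_n-300\,\frac{r^*}\rho\,h .$$

Finally, once the tolerance exceeds both the plan error and the learning error, every bisection step is correct and no restart occurs.

**Lemma 4.** *Assume $\eta\le1$ and $\mathcal E$. Every tolerance used up to time $n$ is at most $2H^*$, where $H^*=\max\{D,31\eta\rho Q\}$.*

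Taking $h=2H^*$, the first inequality of Lemma 3 shows that the algorithm cannot stop much too early. The second then bounds its reward.

## 5 Two Specific Demand Models

Both examples follow from one consequence of Theorem 2.

**Corollary 1.** *If $\epsilon_t\le\kappa Q/\sqrt t$ for all $t$, where $\kappa\ge1$, then $\mathrm{Regret}=O((L+\kappa)\Lambda)$ with probability at least $1-\delta$.*

*Proof.* We may assume $\kappa^2\bar q\le B$, since otherwise $\kappa\Lambda\ge\mathrm{OPT}$. If $t\ge4\kappa^2$, then $\hat Q_t\ge Q/2$, and $Q_t\le\sqrt{\bar qtQ}$ gives $Q_t\xi_t\le2\kappa\sqrt{\bar qQ}$. If $t<4\kappa^2$, then

$$Q_t\xi_t\le\bar q\sqrt t\,\kappa Q/B\le2\kappa^2\bar qQ/B\le2\kappa Q\sqrt{\bar q/B}.$$

By (3) and $\mathrm{OPT}\le Q$, we get $\mathrm{OPT}\cdot W/Q\le2\kappa\Lambda$. ∎

Below, the noise variables $\zeta_t$ are independent, have mean zero, and are independent of the outcomes. We apply Corollary 1 conditionally on the demands.

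### 5.1 Linearly Increasing Model

Let $q_t=\alpha+\beta t+\zeta_t$ with $\beta>0$ and $|\zeta_t|\le\sigma<\alpha$. By Lemma 5 of Lyu and Cheung (2023), with probability $1-\delta$ the least-squares prediction has $\epsilon_t=O(\sigma T^2\sqrt L\,t^{-3/2})$ for all $t\ge4$. Use $\hat Q_t=0$ for $t\le3$. Since $Q\ge\beta T^2/2$, Corollary 1 applies with $\kappa=O(1+\sigma\sqrt L/\beta)$.

### 5.2 AR(1) Model

Let $q_t=\alpha+\beta q_{t-1}+\zeta_t$ with $|\beta|<1$ and $\sigma^2$-subgaussian noise. Consider the event that $\mu=\alpha/(1-\beta)$ and all demands lie in $[\underline q,\bar q]$, where $\underline q>0$. Summing the recursion gives

$$(1-\beta)(Q_t-t\mu)=\sum_{s=2}^t\zeta_s+(q_1-\mu)-\beta(q_t-\mu).$$

So, except with probability $\delta$, $|Q_t-t\mu|\le(2\bar q+\sigma\sqrt{2tL})/(1-\beta)$ for all $t$. For the predictions $\hat Q_1=0$ and $\hat Q_t=TQ_{t-1}/(t-1)$, Corollary 1 applies with $\kappa=O\big((\bar q+\sigma\sqrt L)/((1-\beta)\underline q)\big)$.

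In both models the regret is $O(L\Lambda)$ at every budget, with a constant depending on the model parameters. This removes the additive $\sqrt{\tau-1}$ terms in Theorems 3 and 4 of Lyu and Cheung (2023), and the condition $B=\Theta(\bar qT)$ in the former.

## 6 Conclusion

The cost of inaccurate advice on total demand is governed by the largest weighted error. One algorithm attains this cost at every budget, without knowing the errors. We have not optimized the constants, and each round requires a convex program, which is more work than a round of OA-UCB. It remains open whether a first-order method can give the same guarantee, and what the optimal cost is for a fixed outcome model $(r,c)$.

## Appendix A. Proofs for Section 3

### A.1 Proof for Theorem 1

Let $t_1$ be the last index with $Q_{t_1-1}\le Q/2$. Then $Q_{t_1}>Q/2$, so $Q_s\bar\xi_s\le2Q_{t_1}\bar\xi_{t_1}$ for $s>t_1$. Hence some $t\le t_1$ satisfies $Q_t\bar\xi_t\ge\frac12\max_sQ_s\bar\xi_s$. Put $\xi=\bar\xi_t$.

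**Instances.** Instance 1 has demands $(q_s)$. Instance 2 multiplies every $q_s$ with $s\ge t$ by $1-\xi Q/(Q-Q_{t-1})\ge1/2$, so its total demand is $(1-\xi)Q$. In both instances, $\hat Q_s=Q$ for $s\le t$ and later predictions are exact. Thus $\xi_s\le\bar\xi_s$ for all $s$.

Let $\rho_1=B/Q$ and $\rho_2=\rho_1/(1-\xi)\le1$. Besides $a_0$ there are two deterministic actions:

$$(r(1),c(1))=(v(1-\xi/2),\rho_1),\qquad(r(2),c(2))=(v,\rho_2).$$

Every action satisfies $r(a)\le\frac v2(1+c(a)/\rho_2)$, with equality for actions 1 and 2. So in instance $j$, always playing action $j$ earns $\mathrm{OPT}$, and $\mathrm{OPT}\in[3vQ/4,vQ]$.

**Regret.** At most $\rho_2Q/2<B$ is consumed before time $t$, so $\tau\ge t$. Use the same random seed in both instances. Then $A_1,\dots,A_t$ coincide. Let $N=\sum_{s\le t}q_s\mathbf 1\{A_s=2\}$.

In instance 2, every action other than 2 loses at least $v\xi/2$ per unit of demand. Hence $\mathrm{Regret}_2\ge(Q_t-N)v\xi/4$.

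In instance 1, put $p=r(1)/\rho_1$. Then $\mathrm{OPT}=pB$ and $r(2)\le p\,c(2)-v\xi/2$. If $\tau>t$, the reward is at most $pB-Nv\xi/2$. If $\tau=t$, the reward is at most $vQ/2$, so the regret is at least $3vQ/8$. In either case $\mathrm{Regret}_1\ge Nv\xi/2$.

Therefore $\mathrm{Regret}_1+2\,\mathrm{Regret}_2\ge vQ_t\xi/2$. One of the two expected regrets is at least $vQ_t\xi/6$. ∎

### A.2 Proof for Proposition 1

Draw $\rho$ uniformly from $[1/4,1/2)$ and set $Q=B/\rho$. Let $q_t=1$ for $t\le B$, and $q_t=Q/B-1\in[1,3]$ afterwards. The only non-null action has reward 1 and consumption $\rho$. So $f(x)=\min\{1,x/\rho\}$ and $\mathrm{OPT}=Q$.

Split $[1/4,1/2)$ into $2^j$ equal cells, and let $\rho^{(j)}$ be the left endpoint of the cell containing $\rho$. Predict $\hat Q_t=B/\rho^{(j)}$, where:

- $j=0$ for $t\le h$;
- $j$ is defined by $2^{j-1}h<t\le2^jh$ for $h<t\le B$;
- $j=J$ for $t>B$.

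Then $\xi_t=1-\rho^{(j)}/\rho\le2^{-j}$, and so $Q_t\xi_t\le4h$.

For $2^{j-1}h<t\le2^jh$, given the available information, $\rho$ is uniform on a cell of length $2^{-j}/4$. Thus $\mathbb E|x_t-\rho|\ge2^{-j}/16$. Each of the $J$ blocks contributes at least $h/32$, which proves the first claim.

If $\sum_tq_tx_t\le B=\rho Q$, then

$$\mathrm{OPT}-\sum_tq_tf(x_t)=\frac1\rho\sum_tq_t(\rho-x_t)_+\ge\frac1{2\rho}\sum_tq_t|x_t-\rho|.$$

The second claim follows because $2\rho\le1$. ∎

## Appendix B. Proof for Theorem 2

We have $\eta\,\mathrm{OPT}\le\sqrt{32}\,L\Lambda$, so the theorem is trivial if $\eta>1$. Assume $\eta\le1$ and $\mathcal E$. Then

$$\bar q<V\le\eta M,\qquad M\le\min\{B,Q\}=\rho Q.\tag{5}$$

In particular, $n\ge2$.

The restarts split $\{2,\dots,n\}$ into *phases*, each beginning at a restart. A time is *active* if Step 5 is executed. In a phase with tolerance $H$, we have $D_t\le H$ at all times and $|G_t|\le9H$ at all active times.

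We use the following observation twice. Suppose a phase is activated at time $s$, and $x\in[0,1]$ satisfies $|P_s-Q_{s-1}x|\le H$. Since $P_s=Q_{s-1}\bar\rho\ge2H$,

$$\bar\rho/2\le x\le3\bar\rho/2,\qquad Q_{s-1}x\ge H,\qquad Q_{s-1}\ge2H.\tag{6}$$

So $x$ is feasible in (4). Let $0<g\le f(x)$. The optimality of $x_t$, Lemma 1(a) and $a-1\ge\ln a$ give, at every active time of the phase,

$$\frac{f_t(x_t)}g-1\ \ge\ z_t(x_t-x)+w_t\big(|x_t-y_t|-|x-y_t|\big).\tag{7}$$

### B.1 Proof for Lemma 2

Since $\rho=B/\max\{Q,B\}$,

$$\Big|\frac B{\max\{\hat Q_s,B\}}-\rho\Big|=\rho\,\frac{|\max\{Q,B\}-\max\{\hat Q_s,B\}|}{\max\{\hat Q_s,B\}}\le\rho\,\xi_s .$$

Suppose $|\hat\rho_t-\rho|=\rho\lambda>0$ with $t\le n$. By the definition of a weighted median, the times $s<t$ whose rates are at distance at least $\rho\lambda$ from $\rho$ have total demand at least $Q_{t-1}/2$. All of them satisfy $\xi_s\ge\lambda$ and $s<\tau$. Hence $\lambda Q_{t-1}\le2W$. ∎

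### B.2 Proof for Lemma 3

Put $Z=r^*/\rho\ge r^*$. Let the phases be $1,\dots,m$, with tolerances $H_k$ and last times $t_k$. Tolerances at least double, so $\sum_kH_k\le2h$.

**Boundary times.** We have $q_1\le H_1$, $q_{t_k}\le H_{k+1}$ for $k<m$, and $q_{t_m}\le h$. So the times $1,t_1,\dots,t_m$ have total demand at most $3h$. They contribute at most $3h$ to the charges and at most $3Zh$ to the reward shortfall.

Let $I_k$ be phase $k$ without its last time. For $t\in I_k$ we have $q_t\le D_{t+1}\le H_k$.

**A comparison rate for each phase.** Since $D_{t_k}\le H_k$, there is $\rho_k\in[0,1]$ with $|P_s-Q_{s-1}\rho_k|\le H_k$ for all $2\le s\le t_k$. Put $\rho_{m+1}=\rho$ and $H_{m+1}=D$. Comparing at time $t_k$ gives $Q_{t_k-1}|\rho_k-\rho_{k+1}|\le H_k+H_{k+1}$. Using $|\rho_k-\rho|\le\sum_{j\ge k}|\rho_j-\rho_{j+1}|$ and exchanging sums,

$$\sum_{k=1}^m\sum_{t\in I_k}q_t|\rho_k-\rho|\le\sum_{j=1}^mQ_{t_j-1}|\rho_j-\rho_{j+1}|\le5h.\tag{8}$$

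Let $g_k=Z\min\{\rho,\rho_k\}$. Since $f$ is concave, nonnegative and nondecreasing, $g_k\le f(\rho_k)$. Also $r^*-g_k\le Z|\rho_k-\rho|$. We claim that

$$\sum_{t\in I_k}q_t(x_t-\rho_k)\le11H_k,\qquad\sum_{t\in I_k}q_t\big(g_k-\mathrm{UCB}_t(u_t)\big)\le140ZH_k.\tag{9}$$

Summing (9) over $k$, and adding (8) and the boundary times, proves the lemma. Indeed, $22+5+3=30$ and $280+5+3\le300$.

It remains to prove (9). Fix $k$ and write $H=H_k$.

**Idle times.** These contribute at most zero to the first sum. If $t$ is the last idle time in $I_k$, then $P_t<2H$, so $\rho_kQ_t\le P_t+H+q_t\le4H$. Since $g_k\le Z\rho_k$, idle times contribute at most $4ZH$ to the second sum.

**Active times.** If $I_k$ contains active times, they form an interval $[s,t_k-1]$. For $s\le t\le t_k$, put $E_t=X_t-Q_{t-1}\rho_k$. Then

$$|E_s|\le H,\qquad|E_t|\le10H,\qquad E_{t+1}-E_t=q_t(x_t-\rho_k)\quad(t<t_k).$$

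This proves the first part of (9). By (7) with $x=\rho_k$ and $g=g_k$,

$$\sum_{t=s}^{t_k-1}q_t\big(g_k-f_t(x_t)\big)\le g_k\Big[-\sum_{t=s}^{t_k-1}z_t(E_{t+1}-E_t)+\sum_{t=s}^{t_k-1}q_tw_t|\rho_k-y_t|\Big].\tag{10}$$

Prices lie in $[0,2/\bar\rho]$. When a test with bracket length $\ell$ ends, the price moves by $\ell/2$ and the bracket length is halved. The price moves by $\ell/4$ when the next test begins. Its total variation is thus at most $3/\bar\rho$. Summation by parts gives

$$\Big|\sum_{t=s}^{t_k-1}z_t(E_{t+1}-E_t)\Big|\le10H\Big(\frac4{\bar\rho}+\frac3{\bar\rho}\Big)=\frac{70H}{\bar\rho}.$$

For the last sum in (10), note that $|\rho_k-y_t|\le2H/Q_{t-1}$. By (6), $q_t\le H\le Q_{t-1}/2$, so

$$\sum_{t=s}^{t_k-1}q_tQ_{t-1}^{-3/4}\le\frac32\sum_{t=s}^{t_k-1}q_tQ_t^{-3/4}\le6\,Q_{t_k-1}^{1/4}.$$

Moreover, $\bar\rho\,Q_{t_k-1}\le2\rho_kQ_{t_k-1}\le2(P_{t_k}+H)\le2(B+D+H)\le6B$. The last sum in (10) is therefore at most $12\cdot6^{1/4}H/\bar\rho\le20H/\bar\rho$.

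Finally, $g_k\le3Z\bar\rho/2$, so (10) is at most $135ZH$. Adding the idle times proves (9). ∎

### B.3 Proof for Lemma 4

By (5), $D_t\le\max\{D,\bar q\}\le H^*$ for all $t\le n$. A restart from a tolerance below $H^*$ therefore gives a tolerance at most $2H^*$. It suffices to show that a phase with $H\ge H^*$ is never ended by a restart.

Fix such a phase. The condition $D_t>H$ never holds, so we may assume the phase is activated. Since $H\ge D$, both (6) and (7) apply with $x=\rho$ and $g=r^*$. Moreover, $y_t\le\rho$ when $G_t\ge0$, and $y_t\ge\rho$ when $G_t<0$.

Choose $z^*\ge0$ such that

$$f(x)\le r^*\big(1+z^*(x-\rho)\big)\quad\text{for all }x\ge0,\tag{11}$$

taking $z^*=0$ if $\rho=1$. This is possible by concavity and monotonicity. Setting $x=0$ gives $z^*\le1/\rho\le2/\bar\rho$, so $z^*$ lies in the initial bracket.

**Part 1: the price controls the direction of spending.** We construct numbers $\gamma_t\ge0$, for the active times of the phase, such that $\sum q_t\gamma_t\le H$ and

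$$\begin{aligned}z_t\ge z^*\text{ and }G_t\ge0\ &\Longrightarrow\ x_t\le\rho+\gamma_t,\\ z_t\le z^*\text{ and }G_t<0\ &\Longrightarrow\ x_t\ge\rho-\gamma_t.\end{aligned}\tag{12}$$

If $\rho=1$, take $\gamma_t=0$. The first implication holds since $x_t\le1$. In the second, $z_t=0$ and $y_t\ge1$. The objective in (4) is then strictly increasing on its domain $[0,1]$, so $x_t=1$.

Now let $\rho<1$, so that $B=\rho Q$. Put $e_t=\sqrt{v_tQ/M}$. Then $v_t\le e_t^2\min\{\rho,r^*\}$, and Lemma 1(c) gives $\sum q_te_t^2\le\eta^2Q$.

Since $x_t\le2\bar\rho\le4\rho$, Lemma 1(b) gives $c(u_t,i)\le x_t+\rho(4e_t+e_t^2)$ for every $i$. By the definition of $f$ and (11),

$$r(u_t)\le r^*\big(1+z^*(x_t-\rho)+4e_t+e_t^2\big)\le r^*(2+e_t)^2.$$

Lemma 1(b) now gives $f_t(x_t)\le r(u_t)+r^*(4e_t+3e_t^2)$. Hence

$$f_t(x_t)/r^*-1\le z^*(x_t-\rho)+8e_t+4e_t^2.$$

Combining this with (7),

$$(z_t-z^*)(x_t-\rho)+w_t\big(|x_t-y_t|-|\rho-y_t|\big)\le8e_t+4e_t^2.$$

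If $z_t\ge z^*$ and $y_t\le\rho<x_t$, the left side is at least $w_t(x_t-\rho)$. If $z_t\le z^*$ and $x_t<\rho\le y_t$, it is at least $w_t(\rho-x_t)$. So (12) holds with $\gamma_t=(8e_t+4e_t^2)/w_t$.

It remains to bound $\sum q_t\gamma_t$. By (6) and $\bar q\le H$, we have $\bar\rho\le2\rho$ and $Q_t\le\frac32Q_{t-1}$. Thus $1/w_t\le2\rho(Q/Q_t)^{1/4}$. Also by (6), $\rho Q_t\ge H\ge\eta B$, so $Q/Q_t\le1/\eta$. Using $\sum q_t(Q/Q_t)^{1/2}\le2Q$ and the Cauchy–Schwarz inequality,

$$\sum q_t\gamma_t\le16\rho\sqrt{\eta^2Q}\sqrt{2Q}+8\rho\,\eta^{-1/4}\eta^2Q\le31\eta B\le H.$$

**Part 2: bounding the drift.** Put $E_t=X_t-Q_{t-1}\rho$ at each active time of the phase. Define $E_t$ and $G_t$ in the same way at a time $t\le n$ that follows an active time of the phase, using the ledger before any restart. Then

$$|E_t-G_t|\le H,\qquad|E_{t+1}-E_t|\le H.$$

Let $s,\dots,t-1$ be active times of the phase. We claim that

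$$\begin{aligned}z_s,\dots,z_{t-1}\ge z^*\ &\Longrightarrow\ E_t\le\max\{E_s,2H\}+H,\\ z_s,\dots,z_{t-1}\le z^*\ &\Longrightarrow\ E_t\ge\min\{E_s,-2H\}-H.\end{aligned}\tag{13}$$

For the first claim, let $s'-1$ be the last time in $[s,t-1]$ with $G<0$, and put $s'=s$ if there is none. Then $E_{s'}\le\max\{E_s,2H\}$. On $[s',t-1]$ the first line of (12) applies, so $E_t-E_{s'}\le H$. The second claim follows in the same way from the last time with $G\ge0$.

**Part 3: every bisection step is correct.** Call a maximal block of times played in one mode a *run*. A test run starts at a time $s$ with $|E_s|\le2H$. There are three cases:

- At activation, $G_s=0$.
- After a high run, $G_{s-1}>0\ge G_s$, which gives $-2H\le E_s\le H$.
- After a low run, the symmetric bounds hold.

Suppose the test ends at time $t$ with $G_t\ge5H$. Then $E_t\ge4H$. If its price were at least $z^*$, (13) would give $E_t\le3H$. So the price is below $z^*$. Likewise, if the test ends with $G_t\le-5H$, its price is above $z^*$. By induction, $z^*\in[z_-,z_+]$ throughout the phase.

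**Part 4: no restart occurs.** Let $t<n$ be an active time of the phase.

- If $t$ is played in mode test, then $|G_t|<5H$, so $|E_{t+1}|\le7H$.
- If $t$ is played in mode high, its run began right after a test time, and hence with $E\le7H$. Its price is $z_+\ge z^*$, so (13) gives $E_{t+1}\le8H$. Also $G_t>0$, so $E_{t+1}\ge-2H$.
- Mode low is symmetric.

In all cases $|G_{t+1}|\le9H$, so there is no restart at time $t+1$. ∎

### B.4 Completing the proof

Let $h=2H^*$ and $\theta=h/(\rho Q)$, so that $\eta\le\theta/62$. We show that $\mathrm{Regret}\le332\,\theta\,\mathrm{OPT}$. This is trivial if $\theta>1$. Otherwise $h\le B$, and by Lemma 4 we may apply Lemma 3. All sums below are over $t\le n$.

We first show that $Q_n\ge(1-31\theta)Q$. This is clear if $\tau=T+1$. If $\tau\le T$, then $Q>B$, so $B=\rho Q$. Some resource $i$ has $\sum q_tC_{t,i}>B$, and Lemma 1(d) gives

$$\sum q_tc(u_t,i)\ge\frac{1-\eta}{1+\eta}B\ge(1-\eta)^2B.$$

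By Lemma 1(b), Lemma 1(c) and Minkowski's inequality,

$$\Big(\sum q_tx_t\Big)^{1/2}\ge(1-\eta)\sqrt B-\sqrt V\ge(1-2\eta)\sqrt B.$$

The first part of Lemma 3 now gives $\rho Q_n\ge(1-4\eta-30\theta)B\ge(1-31\theta)\rho Q$, as required.

Let $U=\sum q_t\mathrm{UCB}_t(u_t)$. The second part of Lemma 3 gives $U\ge(1-331\theta)\mathrm{OPT}$. Since $(\sqrt a+\sqrt b)^2\le(1+\eta)a+2b/\eta$, Lemma 1(b) and (c) give

$$U\le(1+\eta)\sum q_tr(u_t)+2\eta M.$$

By Lemma 1(d), it follows that $\sum q_tR_t\ge(1-2\eta)U-3\eta M$. Discarding round $\tau$ costs at most $\bar q\le\eta M$. Therefore

$$\mathrm{Regret}\le(331\theta+6\eta)\mathrm{OPT}\le332\,\theta\,\mathrm{OPT}.$$

Finally, Lemma 2 gives

$$\theta\,\mathrm{OPT}\le\frac{2r^*D}\rho+62\eta\,\mathrm{OPT}\le4\,\frac{\mathrm{OPT}}Q\,W+62\sqrt{32}\,L\Lambda.\qquad∎$$

## Appendix C. Proof for Lemma 1

Let $Y_t\in[0,1]$ be an adapted sequence with conditional means $m_t$, and fix $\lambda\in\mathbb R$. By convexity, the conditional expectation of $e^{\lambda Y_t}$ is at most $\exp((e^\lambda-1)m_t)$. By Ville's inequality for nonnegative supermartingales, with probability at least $1-e^{-L}$,

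$$\lambda\sum_{t\le s}Y_t-(e^\lambda-1)\sum_{t\le s}m_t\le L\qquad\text{for all }s\le T.\tag{14}$$

**Parts (a) and (b).** Fix an action $a$, an outcome coordinate with mean $\mu$, and $N\le T$. Let $\hat\mu$ be the sample mean after the $N$-th play of $a$, if that play occurs. We claim that $|\sqrt{\hat\mu}-\sqrt\mu|\le\sqrt{L/N}$ except with probability $2e^{-L}$. The case $\mu=0$ is trivial, so let $\mu>0$.

For $p>0$, the inequality $\ln x\le x-1$ at $x=\sqrt{\mu/p}$ gives

$$p\ln(p/\mu)-p+\mu\ge(\sqrt p-\sqrt\mu)^2.$$

Let $Y_t$ be the chosen coordinate times $\mathbf 1\{A_t=a\}$, and condition on the past and $A_t$. Take $p=(\sqrt\mu+\sqrt{L/N})^2$ and $\lambda=\ln(p/\mu)$. Then $\hat\mu>p$ would violate (14) at the $N$-th play. If $\sqrt\mu>\sqrt{L/N}$, the choice $p=(\sqrt\mu-\sqrt{L/N})^2$ similarly excludes $\hat\mu<p$. This proves the claim.

We have $\mathrm{rad}_t(a)\ge\sqrt{L/N_t(a)}$ when $N_t(a)\ge1$, and $\mathrm{rad}_t(a)\ge1$ otherwise. So, except with probability $2KT(d+1)e^{-L}$, for all $t,a,i$,

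$$0\le\sqrt{\mathrm{UCB}_t(a)}-\sqrt{r(a)}\le2\,\mathrm{rad}_t(a),\qquad0\le\sqrt{c(a,i)}-\sqrt{\mathrm{LCB}_t(a,i)}\le2\,\mathrm{rad}_t(a).$$

The lower bounds give (a). The upper bounds and Minkowski's inequality in $L^2(u_t)$ give (b).

For the remaining parts, we condition on the information available just before $A_t$ is drawn.

**Part (c).** Take $Y_t=1/(N_t(A_t)+1)$. Then $m_t=v_t/(8L)$ and $\sum Y_t\le K(1+\ln T)\le KL$. With $\lambda=-1$, (14) gives $\sum m_t\le2(KL+L)\le4KL$. Hence $\sum q_tv_t\le32\bar qKL^2=V$.

**Part (d).** Apply (14) to $q_tR_t/\bar q$ with $\lambda=-\eta$, and to each $q_tC_{t,i}/\bar q$ with $\lambda=\eta$. This is valid because $\eta$ is deterministic. The claim follows from $e^{\pm\eta}-1\le\pm\eta+\eta^2$ and $\bar qL/\eta\le V/\eta=\eta M$.

The total failure probability is at most $(2KT(d+1)+d+2)e^{-L}\le\delta$. ∎
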